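# As-You-Go Relay Placement on a Lattice Path That Folds Back: A 7/4 Law for Small Drift and Rapidly Growing Hop Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporary wireless network is often deployed "as-you-go," by a person who drops relays while walking an unknown path. Sinha et al. solved this problem for a random lattice path that moves only North or East, and found numerically that a distance threshold is nearly optimal. We let the path step in all four directions, with a small drift of order $1/L$, and let packets take the cheapest route through the deployed relays. The cost is the route cost plus a price per relay, measured per $L^2$ steps of a long path.

For every nondecreasing hop cost that grows faster than all powers of the distance, such as the mean delay under Rayleigh fading, we prove that the optimal as-you-go cost is $L^{7/4+o(1)}$ as $L\to\infty$. This exponent is attained by a topological rule: place a relay at a new site only if the recent trail does not surround it. The best distance threshold costs $L^{2+o(1)}$, while a planner who knows the path pays at most $L^{5/4+o(1)}$. For power-law hop costs with path-loss exponent above 3, and with horizontal and vertical steps equally likely, we prove that the three costs are still separated by powers of $L$, without determining their exponents.

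## I. Introduction

A rescue team entering a building, or a survey team entering a forest, may need a multihop link to its base before any map is available. The relays must then be placed during the walk. The usual practice is to drop one whenever the link to the network becomes weak. Two questions are basic. Can a cleverer rule do much better? And how much is lost by not knowing the path in advance?

In this paper we study these questions for a path that can fold back on itself, as the path of a person searching an area does. The model of Sinha et al. [1] excludes such paths. Folding changes the problem, because a later loop can make a relay useless, and the person cannot tell which loops will close. We show that, for small drift and rapidly growing hop costs, both the distance rule and the lack of foresight lose polynomial factors, and we find the exponent of the optimal cost.

### A. Related Work

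Deployment driven by a link-quality threshold was demonstrated by Souryal et al. [3], among others. Mondal et al. [2] proved that a threshold is optimal on a line. Sinha et al. [1] treated North–East lattice paths. They proved that a one-step-look-ahead rule is optimal, and observed that a tuned distance threshold performs almost as well. Later work on a line added link measurements and routes that skip relays [4], exploration and the average cost per step [5], and a numerical comparison with planned deployment [6]. We know of no earlier determination of the optimal as-you-go cost on a path with loops.

Our tools come from the theory of planar Brownian motion. A *pioneer point* is a point that lies on the outer boundary of the trace at the moment it is visited. Lawler expressed the dimension of these points through a disconnection exponent. Lawler, Schramm and Werner computed that exponent and the intersection exponents, and obtained the dimension $7/4$; see [7] and its references. Lawler and Puckette [8], [9] transferred such exponents to random walks. We also use the growth exponent $5/4$ of loop-erased walk, due to Kenyon [12] and extended by Masson [13], the Aldous–Broder construction of the uniform spanning tree (see [15]), and an estimate of Barlow and Masson [14].

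We do not reprove these results. Our main step is a converse: up to subpolynomial factors, a policy that cannot see the future must pay for as many relays as there are pioneer points.

### B. Outline and Our Contributions

From [1] we keep (**a**) a single deployment person, (**b**) a geometrically distributed path length, (**c**) a source at the end of the path, (**d**) hop costs that depend only on distance and add along the route, and (**e**) a fixed price per relay. We make two changes: a step may be reversed, and the route may skip relays. Section II gives the model. The costs below are per $L^2$ steps, with the mean path length tending to infinity first and $L$ second.

- We introduce the *pioneer rule* and show that it costs at most $L^{7/4+o(1)}$. A planner pays at most $L^{5/4+o(1)}$ (Section III).
- We prove a lower bound for all as-you-go policies, including randomized policies with unlimited memory (Section IV), and a larger one for distance thresholds (Section V).
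- For hop costs that grow faster than every power, the optimal as-you-go exponent is therefore exactly $7/4$, and that of distance thresholds is exactly $2$ (Theorem 4).
- For power-law costs with exponent $\eta>3$, and equally likely horizontal and vertical steps, the planned, optimal and threshold costs are polynomially separated (Theorem 5).
- If the person may add relays within distance $3L$ of the source after the path ends, the $7/4$ law holds uniformly for mean path lengths of at least $L^{9/4}$. It then also covers radios of finite range (Theorem 6).

The random walk estimates are proved in the Appendices.

## II. System Model

### A. Random Path

Fix $q\in(0,1)$. Let $\mu\in(0,1]$ and $L=1/\mu$. The path $S_0=0,S_1,S_2,\dots$ in $\mathbb Z^2$ has independent unit steps. A step is horizontal with probability $q$ and vertical otherwise. Independently, it is forward (East or North) with probability $(1+\mu)/2$ and backward otherwise. The mean step is $v/L$, where $v=(q,1-q)$.

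The case $\mu=1$ is the path of [1]. For large $L$, the path makes loops of all sizes up to about $L$, and advances by order $L$ in $L^2$ steps. We write $\mathbb P_0$ and $\mathbb E_0$ for the walk with $\mu=0$.

The path ends at an independent time $T$ with $\mathbb P(T>t)=(1-p)^t$. We put $n=\mathbb ET=1/p$. For the analysis, $S_t$ remains defined after $T$.

### B. Cost Definition

The *nodes* are the sink, placed at time $0$, the relays, and the source, placed at time $T$. A hop of Euclidean length $r$ costs $d(r)$, where $d$ is finite and nondecreasing and $d(0)>0$. Let $N$ be the number of relays. Let $H$ be the least total cost of a route from the source to the sink through the nodes.

We consider two kinds of hop cost.

- (**D**) *Rapid growth:* $d(r)/r^k\to\infty$ for every $k$. An example is $d(r)=e^{\gamma r^\eta}$, the mean number of attempts at fixed power under independent Rayleigh fading.
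- (**P**) *Power:* $d(r)=P_m+\gamma r^\eta$ with $P_m,\gamma>0$ and $\eta\ge2$.

The lower bounds use only that, for some $\eta\geq 2$ and $c>0$,
$$d(r)\ge c\,r^\eta\qquad(r\ge1).\tag{1}$$
Under (**D**), this holds for every $\eta$.

*Remark:* Under (1), nothing can be gained in the exponent unless the route may skip relays. The component of $S$ orthogonal to $v$ is a martingale with variance at least $\min(q,1-q)$ per step. Its increments between placement times are orthogonal. A route through all the relays in order therefore has expected cost at least a constant times $n$. This is the order of the cost of placing a relay at every step.

### C. Deployment Policies and Problem Formulation

At each time $1\le t<T$, an as-you-go policy decides whether to place a relay at $S_t$. It may use $S_0,\dots,S_t$ and independent randomization. Let $\Pi$ be the class of these policies. For a fixed relay price $\lambda>0$, the objective is
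$$J(\pi)=\mathbb E_\pi H+\lambda\,\mathbb E_\pi N .$$

The class $\Pi_{\rm thr}\subset\Pi$ contains two rules for each threshold $\rho\ge1$. One places a relay when the distance to the *most recent* node is at least $\rho$. The other uses the distance to the *nearest* node. The class $\Pi_{\rm plan}$ consists of planners, who choose relay sites on the path after seeing all of it.

For a class $\mathcal A$, define
$$\overline\alpha(\mathcal A)=\limsup_{L\to\infty}\ \limsup_{n\to\infty}\ \log_L\Big(\frac{L^2}{n}\inf_{\pi\in\mathcal A}J(\pi)\Big).$$
Define $\underline\alpha(\mathcal A)$ in the same way with lower limits. When the two agree we write $\alpha(\mathcal A)$.

### D. Conventions and Basic Estimates

Throughout, $L$ is large and $B(x,r)$ is a closed disc. Constants $c,C>0$ may change from line to line, and do not depend on $L$, $n$ or the policy. A quantity is *negligible* if it is $o(L^{-k})$ for every $k$.

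Let $\tau=\min\{t:|S_t|\ge L\}$. Call a time $t$ *quiet* if the site $S_t$ is visited at most $\log^3L$ times during $[0,t]$.

**Lemma 1.**

(a) If $f\ge0$ is a function of the path stopped at $\tau$, then $\mathbb Ef\le C\,\mathbb E_0f$.

(b) For every $\mu\in[0,1]$, we have $\mathbb P(\max_{u\le t}|S_u-\mathbb ES_u|\ge x)\le4e^{-x^2/4t}$. For $r\ge1$, we have $\mathbb P_0(\max_{u\le t}|S_u|<r)\le Ce^{-ct/r^2}$.

(c) The probability that $t$ is not quiet is negligible, uniformly in $t$. At most $9h^2\log^3L$ quiet times are spent in any disc of radius $h\ge1$.

*Proof.* See Appendix A. ∎

## III. The Pioneer Rule

### A. The Policy

Divide the walk into *epochs*. An epoch starts at a node, at a time $t_0$, with $t_0=0$ for the first epoch. It ends at the first time $t_1$ with $|S_{t_1}-S_{t_0}|\ge L$. If $t_1<T$, a relay is placed there and the next epoch starts.

Write $S[u,t]$ for the polygonal curve traced between times $u$ and $t$. Call $t\in(t_0,t_1]$ a *pioneer time* if $S_t$ lies in the unbounded component of $\mathbb R^2\setminus S[t_0,t-1]$.

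Fix an integer $1\le\rho\le L$. Partition the lattice into $\rho\times\rho$ *cells*, aligned with $S_{t_0}$.

> **Pioneer rule $\pi_\rho$.** At a pioneer time, place a relay unless the current cell already contains a node of this epoch. Apart from the ends of epochs, place no other relays.

For $\rho=1$, a relay is placed at each new site that the trail of the epoch does not surround. The person may be far from every relay for long periods. Even so, the two ends of an epoch are always joined by short hops.

To see this, start at $S_{t_1}$ and repeatedly move to the site from which the current site was first entered during the epoch. This traces a self-avoiding path $\Gamma$ ending at $S_{t_0}$. It is the loop-erasure of the time-reversed epoch. Let $M$ be the number of cells that $\Gamma$ meets.

**Lemma 2.** Under $\pi_\rho$, the ends of a completed epoch are joined by a route of at most $M$ hops, each of length at most $3\rho$. For $\rho=1$ the hops have length $1$.

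*Proof.* The time $t_1$ is a pioneer time. Let $t$ be any pioneer time, and let $u$ be the time of the first visit to $S_{t-1}$ in the epoch. Suppose $u>t_0$.

Since $S_t$ is new, the edge from $S_u=S_{t-1}$ to $S_t$ misses $S[t_0,u-1]$. From $S_t$ one can continue to infinity without meeting $S[t_0,t-1]$. Hence $u$ is also a pioneer time.

By induction, every site of $\Gamma$ other than $S_{t_0}$ is first visited at a pioneer time. So every cell met by $\Gamma$ contains a node. These cells contain a chain of distinct cells, consecutive ones sharing a side, that joins the two ends. Route through one node in each. ∎

### B. Its Cost

Let $N_1$ be the number of relays that $\pi_\rho$ places in a full epoch.

**Lemma 3.** Uniformly in $1\le\rho\le L$:

(a) $\mathbb EN_1\le(L/\rho)^{7/4}L^{o(1)}$.

(b) If $\rho=1$ or $q=1/2$, then $\mathbb EM\le(L/\rho)^{5/4}L^{o(1)}$.

*Proof.* See Appendix B. ∎

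**Theorem 1.** For every hop cost, $\overline\alpha(\Pi)\le7/4$ and $\overline\alpha(\Pi_{\rm plan})\le5/4$. Under (**P**) with $q=1/2$,
$$\overline\alpha(\Pi)\le\frac{7\eta}{4\eta+2}.$$

*Proof.* Up to translation, the epochs of the infinite walk are independent and identically distributed. Lemma 1(b) gives $\mathbb P(\tau\ge cL^2)\ge1/2$. For $n\ge L^2$, the expected number of epochs that start before $T$ is therefore
$$\frac1{1-\mathbb E(1-p)^\tau}\le\frac{Cn}{L^2}.\tag{2}$$
The steps of an epoch are independent of the event that it starts before $T$.

Join the source directly to the start of the last epoch, and apply Lemma 2 to the earlier epochs. If $\rho=1$ or $q=1/2$, Lemma 3 gives
$$J(\pi_\rho)\le\frac n{L^2}\,L^{o(1)}\Big[(L/\rho)^{7/4}+d(3\rho)(L/\rho)^{5/4}\Big]+d(L+1).\tag{3}$$
The last term does not depend on $n$. Taking $\rho=1$ gives the exponent $7/4$. Under (**P**), taking $\rho=\lceil L^{1/(2\eta+1)}\rceil$ gives $7\eta/(4\eta+2)$.

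A planner can place relays only on the paths $\Gamma$ of the completed epochs. Lemma 3(b) with $\rho=1$ then gives the exponent $5/4$. ∎

## IV. A Lower Bound for All As-You-Go Policies

Most relays of the pioneer rule end up unused, and one might hope to omit them. The obstacle is that, from a typical pioneer point, the walk has a polynomially small chance of leaving and never again coming close to its past. If no relay was placed nearby, the route must then make a long hop. Later placements cannot repair this.

### A. Separation of the Past and the Future

Two sets $F,F'$ are *$(h,s)$-separated about $z$* if
$$|x-y|\ge s\max(|x-z|,|y-z|)$$
for all $x\in F$ and $y\in F'$ for which this maximum is at least $h$. When $z$ is not mentioned, it is the origin. Define
$$I(a)=\frac{(a+1)^2}{12(2a-1)}.$$
In particular, $I(1)=1/3$ and $I(2)=1/4$.

**Lemma 4.** Fix $a\in(4/5,2)$ and $\nu\in(0,1)$, and put $\rho=L^\nu$. There is a constant $c_0$ such that the following holds for every sufficiently small $\delta>0$ and all large $L$.

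Let $E_t$ be the event that $\{S_u:u\le t\}$ and $\{S_u:u\ge t\}$ are $(\rho,L^{-\delta})$-separated about $S_t$. Let $Q_t=\mathbb P(E_t\mid S_0,\dots,S_t)$. Then, for every $t\ge0$,
$$\mathbb P\Big(Q_t\ge(\rho/L)^aL^{-c_0\delta}\Big)\ge(\rho/L)^{I(a)}L^{-c_0\delta}.$$

*Proof.* See Appendix C. ∎

### B. The Bound

**Theorem 2.** If (1) holds with $\eta\ge2$, then
$$\underline\alpha(\Pi)\ge\beta(\eta):=\sup_{4/5<a<2}\frac{\eta\,(2-I(a))}{\eta+a}.$$
This remains true if the policy is told $T$ in advance.

*Proof.* Fix $a$ and put $\rho=L^{a/(\eta+a)}$, so that $\rho^\eta=(L/\rho)^a$. Take $\delta>0$ small, and put
$$s=L^{-\delta},\qquad z=(\rho/L)^aL^{-c_0\delta}.$$
We may assume $s\rho\ge1$. Let $\mathcal T$ be the set of quiet times $0\le t<T$ with $Q_t\ge z$. By Lemmas 4 and 1(c), and the independence of $T$,
$$\mathbb E|\mathcal T|\ge\tfrac12\,n\,(\rho/L)^{I(a)}L^{-c_0\delta}.\tag{4}$$

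Fix any policy. Call $t\in\mathcal T$ *covered* if some node placed at or before time $t$ lies in $B(S_t,\rho)$. Split $\mathcal T$ into the covered times $\mathcal T_c$ and the uncovered times $\mathcal T_u$.

*Covered times cost relays.* By Lemma 1(c),
$$N+1\ge\frac{|\mathcal T_c|}{9\rho^2\log^3L}.\tag{5}$$

*Uncovered times cost long hops.* Let $\mathcal T_g$ be the set of $t\in\mathcal T_u$ for which $E_t$ occurs. The event $\{t\in\mathcal T_u\}$ is determined by $S_0,\dots,S_t$, by $T$ and by the randomization. The later steps are independent of all of these. Hence
$$\mathbb E|\mathcal T_g|=\sum_t\mathbb E\big[Q_t\mathbf 1\{t\in\mathcal T_u\}\big]\ge z\,\mathbb E|\mathcal T_u|.\tag{6}$$

Fix an optimal route and a time $t\in\mathcal T_g$. The route starts at a node placed after $t$ and ends at a node placed at or before $t$. So it contains a hop from a node $y$ of the first kind to a node $x$ of the second kind. Charge $t$ to one such hop, and let $\ell=|x-y|$.

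Since $t$ is uncovered, $|x-S_t|>\rho$. The event $E_t$ then gives
$$\ell\ge s|x-S_t|>s\rho .$$
In particular $S_t\in B(x,\ell/s)$. By Lemma 1(c), this hop receives at most $9(\ell/s)^2\log^3L$ charges. By (1), it costs at least $c\ell^\eta\ge c\ell^2(s\rho)^{\eta-2}$. Summing over the charged hops,
$$H\ge\frac{c\,s^\eta\rho^{\eta-2}}{\log^3L}\,|\mathcal T_g|.\tag{7}$$

Since $z\rho^\eta=L^{-c_0\delta}$, inequalities (4)–(7) give
$$J(\pi)+\lambda\ \ge\ \frac{c\,L^{-(c_0+\eta)\delta}}{\rho^2\log^3L}\,\mathbb E|\mathcal T|\ \ge\ \frac n{L^2}\,(L/\rho)^{2-I(a)}\,L^{-(2c_0+\eta+1)\delta}.\tag{8}$$
This holds for all $n$ and all policies once $L$ is large. Now use $L/\rho=L^{\eta/(\eta+a)}$. Let $n\to\infty$, then $L\to\infty$, then $\delta\to0$. ∎

## V. Distance Threshold Policies

**Theorem 3.** If (1) holds with $\eta\ge2$, then $\underline\alpha(\Pi_{\rm thr})\ge2\eta/(\eta+1)$.

*Proof.* Put $r=L^{1/(\eta+1)}$ and consider either rule with threshold $\rho$. The bounds below are uniform in $\rho$.

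*Case $\rho\le r$.* Every site visited before $T$ is within $\rho$ of the sink or of a relay. Lemma 1(c) gives $\mathbb EN+1\ge n/(18r^2\log^3L)$. This suffices, since $(L/r)^2=L^{2\eta/(\eta+1)}$.

*Case $\rho>r$.* Put $m=\lfloor r^2/\log^3L\rfloor$ and $k=\lceil40\log^6L\rceil$. Call a relay placed at time $t$ *regular* if the times $t,\dots,t+m-1$ are all quiet and are all spent in $B(S_t,r)$. By Lemma 1(b),(c), this property of the walk fails with negligible probability for each $t$. So the number $N'$ of irregular relays has $\mathbb EN'/n$ negligible.

Consecutive relays are more than $r$ apart, so the time windows of different regular relays are disjoint. By Lemma 1(c), a disc of radius $r$ contains at most $36r^2(\log^3L)/m<k$ regular relays.

An optimal route repeats no node. Cut it into groups of $k$ consecutive hops, the last group possibly shorter. Call a hop *long* if its length is at least $r/k$.

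A group with no long hop has total length less than $r$. If such a group has $k$ hops, one of them must start at the source or at an irregular relay. Hence at most $N'+2$ groups have no long hop.

In any other group, let $\ell\ge r/k$ be the length of the longest hop. The group has length at most $k\ell$ and cost at least $c\ell(r/k)^{\eta-1}$. The whole route has length at least $|S_T|$. Therefore
$$H\ge c\,k^{-\eta}r^{\eta-1}\big(|S_T|-r(N'+2)\big).$$
Since $\mathbb E|S_T|\ge|\mathbb ES_T|\ge n/(2L)$, for large $n$ we obtain
$$\frac{L^2}{n}\,\mathbb EH\ge c\,k^{-\eta}Lr^{\eta-1}=L^{2\eta/(\eta+1)-o(1)}.\qquad∎$$

## VI. The Optimal Cost

### A. Rapidly Growing Hop Costs

We can now prove the main theorem.

**Theorem 4.** Let $q\in(0,1)$ and $\lambda>0$, and let $d$ satisfy (**D**). Then
$$\overline\alpha(\Pi_{\rm plan})\le\frac54,\qquad\alpha(\Pi)=\frac74,\qquad\alpha(\Pi_{\rm thr})=2.$$
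The pioneer rule $\pi_1$ attains the exponent $7/4$.

*Proof.* Condition (1) holds for every $\eta$. In Theorem 2, let $\eta\to\infty$ with $a$ fixed, and then let $a\uparrow2$. This gives $\underline\alpha(\Pi)\ge2-I(2)=7/4$. Letting $\eta\to\infty$ in Theorem 3 gives $\underline\alpha(\Pi_{\rm thr})\ge2$.

Placing a relay at every step is a threshold rule, and it costs at most $(\lambda+d(1))n$. Theorem 1 supplies the other two upper bounds. ∎

*Remark:* The best distance threshold thus loses a factor $L^{1/4+o(1)}$ against the best as-you-go policy. That policy loses a factor of at least $L^{1/2-o(1)}$ against a planner. The rule $\pi_1$ uses $L$, but not $p$, $q$, $\lambda$ or $d$.

### B. Power Costs

**Theorem 5.** Let $q=1/2$, and let $d$ satisfy (**P**) with $\eta>3$. Then
$$\overline\alpha(\Pi_{\rm plan})\le\frac54<\beta(\eta)\le\underline\alpha(\Pi)\le\overline\alpha(\Pi)\le\frac{7\eta}{4\eta+2}<\frac{2\eta}{\eta+1}\le\underline\alpha(\Pi_{\rm thr}).$$

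*Proof.* The weak inequalities follow from Theorems 1–3. Taking $a=1$ gives $\beta(\eta)\ge5\eta/(3\eta+3)$, which exceeds $5/4$ when $\eta>3$. The other strict inequality is equivalent to $\eta>3$. ∎

For example, when $\eta=4$, the upper and lower as-you-go exponents lie in $[4/3,14/9]$. The threshold exponents are at least $8/5$.

### C. Shorter Paths and Finite Radio Range

In (3), the last hop costs up to $d(L+1)$, and the path may have to be extremely long to absorb this term. A local repair removes it. Suppose that, after the path ends, the person may add relays, at price $\lambda$ each, at visited sites in $B(S_T,3L)$. Let $J^*_{\rm rep}$ be the optimal as-you-go cost with this option.

**Theorem 6.** Let $d$ satisfy (**D**). Here $d$ may equal $+\infty$ beyond some range, provided $d(1)<\infty$. Then, as $L\to\infty$, uniformly in $n\ge L^{9/4}$,
$$J^*_{\rm rep}=n\,L^{-1/4+o(1)}.$$

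*Proof.* For the upper bound, use $\pi_1$, and at the end place a relay at every site of the last epoch. These sites lie in $B(S_T,3L)$, and there are at most $CL^2\le CnL^{-1/4}$ of them. There is then a route of unit hops. Apply (2) and Lemmas 2 and 3.

For the lower bound, put $w=\lceil L^2\log^2L\rceil$. Let $G$ be the event that no site visited by time $T-w$ lies in $B(S_T,3L)$. Lemma 1(b), applied to the reversed walk, shows that $\mathbb P(G^c\mid T)$ is negligible, uniformly in $T$.

Repeat the proof of Theorem 2 using only the times $t<T-w$. This changes (4) by the factor $(1-p)^w\ge1/2$. On $G$, every repair relay lies in $\{S_u:u\ge t\}$ for each such $t$. It can be treated as placed after $t$, so (7) holds on $G$. Finally, $\mathbb E[|\mathcal T_g|;G^c]/n$ is negligible. Thus (8) still holds, and we take $a$ near $2$, $\eta$ large and $\delta$ small. ∎

## VII. Conclusion

We studied as-you-go relay placement on a long lattice path with small drift, where the path forms loops and routes may skip relays. For hop costs that grow faster than every power, the optimal cost exponent is $7/4$. It is attained by a rule that asks whether the person is surrounded by the recent trail. Distance thresholds, which perform so well on North–East paths, lose a polynomial factor here.

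The results are asymptotic, and we make no claim about the gain at a particular value of $L$. We have not determined the exponent of planned deployment, or the exact exponents for power costs.

## Appendix A: Proof of Lemma 1

For a path of $t$ steps ending at $(x_1,x_2)$, the ratio of its probabilities under $\mathbb P$ and $\mathbb P_0$ is
$$(1-\mu^2)^{t/2}\Big(\frac{1+\mu}{1-\mu}\Big)^{(x_1+x_2)/2}.$$
This is bounded when $|x|\le L+1$, which proves (a).

The first bound in (b) is Hoeffding's maximal inequality, applied to each coordinate. For the second, note that from any starting point the driftless walk leaves a disc of radius $r$ within $Cr^2$ steps with probability at least $c$. Now iterate.

For (c), the number of visits of $S$ to the origin is geometric, with mean
$$\sum_{t\ge0}(1-\mu^2)^{t/2}\,\mathbb P_0(S_t=0)\le C\sum_{t\ge0}\frac{e^{-t/2L^2}}{t+1}\le C\log L.$$
By time reversal, it stochastically dominates the number of visits to $S_t$ during $[0,t]$. So $t$ fails to be quiet with probability at most $Ce^{-c\log^2L}$. Finally, a disc of radius $h\ge1$ contains at most $9h^2$ sites, and each site accounts for at most $\log^3L$ quiet times. ∎

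## Appendix B: Proof of Lemma 3

A curve *encloses* a set if no point of the set lies in the unbounded component of the complement of the curve. We use the value of the disconnection exponent [7, Corollary 1.2]: a planar Brownian motion, run from the unit circle to radius $K$, fails to enclose the origin with probability $K^{-1/4+o(1)}$.

We need the following two-scale bound for the walk. It is of the type proved in [8], and we include a proof for completeness.

**Lemma 5.** For every $\varepsilon\in(0,1/4)$ there is $C$ such that, for $1\le h\le R$, the driftless walk run until it reaches distance $R$ fails to enclose $B(0,h)$ with probability at most $C(h/R)^{1/4-\varepsilon}$.

*Proof.* Apply a linear map that makes the covariance of a step the identity. This changes the radii only by bounded factors.

We first show that Brownian enclosure is almost surely stable under small perturbations. Let $X$ start on the unit circle, and suppose it encloses $0$ by the time it reaches radius $K$. Then there are times $u<\sigma$ such that $X_u=X_\sigma$ and the loop between them winds around $0$. Otherwise the logarithm would have a continuous branch on the trace, and by Borsuk's separation criterion the trace would not enclose $0$. Take the first such $\sigma$, which is a stopping time.

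Fix a smooth curve in the open unit disc that starts at the centre, goes around the centre, and crosses itself transversally. Every path close enough to this curve encloses a fixed small disc about the centre. By scaling, the support theorem and Blumenthal's zero-one law, just after $\sigma$ the motion $X$ closely follows arbitrarily small copies of this curve centred at $X_\sigma$. Fix one such copy, in a disc $D$ much smaller than $|X_\sigma|$.

Let $\omega$ be any path uniformly close enough to $X$. The strand of $\omega$ that starts at time $u$ must meet the small loop of $\omega$ before leaving $D$. This closes a loop of $\omega$ with the same nonzero winding number about $0$. Hence there is a random $\kappa>0$ such that every path within $\kappa$ of $X$ encloses $B(0,\kappa)$ before reaching radius $2K$.

Choose $K$ large, and then a small deterministic $\kappa$. By the invariance principle and rotation invariance, there is $r_0$ with the following property. For $r\ge r_0$, the walk started within one step of the circle of radius $r$ encloses $B(0,\kappa r)$ before reaching radius $2Kr$, except with probability at most $(2K)^{-1/4+\varepsilon}$. Apply the strong Markov property at the radii $(2K)^j\max(r_0,h/\kappa)$, $j\ge0$. ∎

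*Proof of Lemma 3.* By Lemma 1(a), we may work under $\mathbb P_0$. Both $N_1$ and $M$ are at most $CL^2$, so events of negligible probability can be ignored.

(a) Put $m=\rho^2$ and $h=\rho\log L$. By Lemma 1(b), we may assume that $\tau\le L^2\log^2L$. We may also assume that each time block $(km,(k+1)m]$ with $km\le L^2\log^2L$ is spent in $B(S_{km},h)$.

Such a block meets at most $C\log^2L$ cells, so it contributes at most that many relays. It contains no pioneer time if $S[0,km]$ encloses $B(S_{km},h)$.

For $k\ge1$, the path traced backwards from $S_{km}$ is a driftless walk of $km$ steps. Except with negligible probability, it reaches distance $\rho\sqrt k/\log L$. By Lemma 5, it fails to enclose the disc with probability at most $C(\log^2L/\sqrt k)^{1/4-\varepsilon}$. This bound is trivial when that distance is less than $h$.

Summing over $1\le k\le(L/\rho)^2\log^2L$, and adding the block $k=0$, gives
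$$\mathbb E_0N_1\le(L/\rho)^{7/4+\varepsilon}(\log L)^C.$$
Since $\varepsilon$ is arbitrary, (a) follows.

(b) The reversal of $\Gamma$ has the law of the chronological loop-erasure of $S[0,\tau]$ [11, Lemma 7.2.1]. For an irreducible bounded symmetric planar walk, that loop-erasure has expected length $L^{5/4+o(1)}$ [13, Theorem 1.1]. This proves the case $\rho=1$.

Now let $q=1/2$. The first-entrance edges of the infinite simple random walk form the uniform spanning tree of $\mathbb Z^2$ [15], and $\Gamma$ is a path in this tree. By [14, Theorem 1.1(a)], there is a function $g(r)=r^{5/4+o(1)}$ with the following property for $r,y\ge1$. The probability that some tree path from a given site $x$, with at most $g(r)/y$ edges, leaves $B(x,r)$ is at most $Ce^{-cy^{2/3}}$.

Take $r=\rho$ and $y=\log^3L$, and sum over $x\in B(0,L+1)$. Except with negligible probability, any $\lceil g(\rho)/y\rceil$ consecutive sites of $\Gamma$ then meet at most nine cells. Hence $M\le9(1+y|\Gamma|/g(\rho))$. Taking expectations proves (b). ∎

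## Appendix C: Proof of Lemma 4

### A. Brownian Motion without Drift

Let $X,Y$ be independent standard planar Brownian motions started at $0$. Write $X\langle r,r'\rangle$ for the piece of $X$ between its first visits to the circles of radii $r$ and $r'$, and likewise for $Y$. Put
$$Z_R=\mathbb P\big(X\langle1,R\rangle\cap Y\langle1,R\rangle=\emptyset\mid X\big).$$
Let $\hat Z_R$ be the supremum of the same conditional probability over starting points of $Y$ on the unit circle. By [7, Corollary 1.2 and Section 3.1], for every $\theta>0$,
$$\mathbb EZ_R^\theta=R^{-\xi(\theta)+o(1)},\qquad\mathbb E\hat Z_R^\theta=R^{-\xi(\theta)+o(1)},\tag{9}$$
where
$$\xi(\theta)=\frac{(\sqrt{24\theta+1}+3)^2-4}{48}.$$
The two statements in (9) are equivalent by Harnack's inequality.

We also use the Beurling estimate [16, Theorem 3.76]. If a curve joins $x$ to the boundary of $B(x,r')$, a Brownian motion started within $r$ of $x$ leaves that disc without hitting the curve with probability at most $C(r/r')^{1/2}$.

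Fix $\delta>0$ and put $s=R^{-\delta}$. Let $V_R$ be the conditional probability, given $X$, that both of the following hold:

- $X\langle1,R\rangle$ and $Y\langle1,R\rangle$ are disjoint;
- $X\langle0,R\rangle$ and $Y\langle0,R\rangle$ are $(2,s)$-separated.

The next lemma is in the spirit of the separation estimates of [9], [10]. Its second step is the standard Legendre transform argument, as in Lawler's multifractal analysis of the Brownian frontier (see [7, Section 1]).

**Lemma 6.** For $a\in(4/5,2)$ and large $R$,
$$\mathbb P(V_R\ge R^{-a-\delta})\ge R^{-I(a)-\delta}.$$

*Proof.* *Step 1: separation does not change the moments.* We show that
$$\mathbb EV_R^\theta=R^{-\xi(\theta)+o(1)}\qquad(0<\theta<1).\tag{10}$$
The upper bound follows from $V_R\le Z_R$.

For the lower bound, fix an integer $m$ and put $K=R^{1/m}$. Let $U$ be the conditional probability, given $X$, that $X\langle1,KR\rangle$ and $Y\langle1,KR\rangle$ are disjoint but the separation in the definition of $V_R$ fails. Then $Z_{KR}\le V_R+U$.

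Suppose that separation fails at $x\in X\langle0,R\rangle$ and $y\in Y\langle0,R\rangle$. For $s<1/2$, both points have modulus greater than $1$, and $|x-y|\le2s|y|$. So for some $0\le j<m$, the piece $Y\langle K^j,K^{j+1}\rangle$ comes within $2sK^{j+1}$ of $X\langle1,KR\rangle$.

Apply the Beurling estimate at the first time this happens. The probability that $Y$ then reaches radius $K^{j+2}$ without hitting $X\langle1,KR\rangle$ is at most $Cs^{1/2}$.

For each $i\in\{0,\dots,m\}\setminus\{j,j+1\}$, the piece $Y\langle K^i,K^{i+1}\rangle$ must also avoid $X\langle K^i,K^{i+1}\rangle$. Let $\hat Z^{(i)}$ be the conditional probability of this, maximized over the starting point of that piece of $Y$. By the strong Markov property, scaling and rotation invariance, the $\hat Z^{(i)}$ are independent copies of $\hat Z_K$. The strong Markov property of $Y$ gives
$$U\le Cs^{1/2}\sum_{j=0}^{m-1}\ \prod_{i\ne j,j+1}\hat Z^{(i)}.$$

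Each product has $m-1$ factors. By (9) and the subadditivity of $x\mapsto x^\theta$,
$$\mathbb EU^\theta\le R^{-\delta\theta/2-(1-1/m)\xi(\theta)+o(1)},\qquad\mathbb EZ_{KR}^\theta=R^{-(1+1/m)\xi(\theta)+o(1)}.$$
If $m>4\xi(\theta)/(\delta\theta)$, the first quantity is of smaller order than the second. Then
$$\mathbb EV_R^\theta\ge\mathbb EZ_{KR}^\theta-\mathbb EU^\theta\ge R^{-(1+1/m)\xi(\theta)-o(1)}.$$
Since $m$ can be arbitrarily large, (10) follows.

*Step 2: from moments to probabilities.* With $u=\sqrt{24\theta+1}$, direct calculation gives
$$\xi'(\theta)=\frac{u+3}{2u},\qquad\xi(\theta)-\theta\xi'(\theta)=\frac{(u+1)^2}{16u}.$$
Choose $u=3/(2a-1)$. Then $\theta\in(0,1)$, $\xi'(\theta)=a$ and $\xi(\theta)-\theta a=I(a)$.

For small $\kappa>0$,
$$\mathbb E[V_R^\theta;\,V_R<R^{-a-\delta}]\le R^{-\kappa(a+\delta)}\,\mathbb EV_R^{\theta-\kappa},$$
$$\mathbb E[V_R^\theta;\,V_R>R^{-a+\delta}]\le R^{\kappa(a-\delta)}\,\mathbb EV_R^{\theta+\kappa}.$$
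By (10), both right sides equal $R^{-\xi(\theta)-\kappa\delta+O(\kappa^2)+o(1)}$. For small $\kappa$ this is of smaller order than $\mathbb EV_R^\theta$. Therefore
$$R^{-\xi(\theta)-o(1)}\le R^{-\theta(a-\delta)}\,\mathbb P(V_R\ge R^{-a-\delta}).$$
Since $\theta<1$, the lemma follows. ∎

### B. Proof of Lemma 4

Put $R=L/\rho$ and $s=R^{-\delta}$, with $\delta<\min(\nu,1/5)$.

Let $\tilde S$ be an independent copy of $-S$. Seen from $S_t$, the past is an initial segment of a walk with the law of $\tilde S$, and the future is an independent copy of $S$. Shortening the past preserves separation. It therefore suffices to prove the estimate for the conditional probability, given $\tilde S$, that the full ranges of $\tilde S$ and $S$ are $(\rho,L^{-\delta})$-separated.

Let $A$ be the inverse square root of the covariance matrix of a step, and put $b=Av$. For large $L$, the quantities $\|A\|$, $\|A^{-1}\|$, $|b|$ and $1/|b|$ are bounded. We compare $A\tilde S$ and $AS$ with Brownian motions $X$ and $Y$ with drifts $-b/L$ and $b/L$.

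In Steps 1 and 2 we take $L/\log L$ as the unit of length, and its square as the unit of time. The drifts are then $\mp b/\log L$.

*Step 1: up to the unit circle.* Let $X^1,Y^1$ be the paths stopped on the unit circle, and let $x,y$ be their endpoints. Without drift, Lemma 6 applies to them after scaling by $R$. Its event is rotation invariant. At the cost of a factor $1/16$, we may therefore also require that the angle between $x$ and $-b$ is at most $\pi/16$.

The exit time of the unit disc exceeds $\log^2L$ with negligible probability. When it does not, the Girsanov density of either drift is at least $c$. So, with the drifts, there is an event for $X^1$ of probability at least $cR^{-I(a)-\delta}$ on which the angle condition holds and
$$\mathbb P\big(X^1,Y^1\text{ are }(2/R,s)\text{-separated}\mid X^1\big)\ge cR^{-a-\delta}.$$

*Step 2: from the unit circle to infinity.* Suppose that $X^1$ and $Y^1$ are separated in this way. Then $\operatorname{dist}(x,Y^1)\ge s$ and $\operatorname{dist}(y,X^1)\ge s$.

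Let $D$ be the union of $B(x,s/4)$ and the cone with apex $x$, outward radial axis and half-angle $\pi/8$. Note that $D$ depends only on $x$. Put
$$D'=B(y,s/5)\cup\big\{z:\operatorname{dist}\big(z,B(0,1)\cup D\big)>s|z|/20\big\}.$$

A point $z$ of the cone is at distance at least $\max(s-|z-x|,\ 0.9|z-x|)$ from $Y^1$. It follows that $\operatorname{dist}(D,Y^1)\ge2s/5$, and that $B(y,s/5)$ is at distance at least $s/5$ from $X^1\cup D$. Also, for $s'\le1$, the inequality $|z-z'|\ge s'|z|$ implies $|z-z'|\ge(s'/2)\max(|z|,|z'|)$. Hence $X^1\cup D$ and $Y^1\cup D'$ are $(2/R,s/40)$-separated.

We claim that the continuation of $X$ stays in $D$ forever with probability at least $s^C$, and likewise for $Y$ in $D'$. Here $C$ does not depend on $\delta$.

Each set contains a chain of discs whose radii grow from order $s$ to order $\log L$. Consecutive discs have comparable radii, and each centre lies well inside the previous disc. The chain for $D$ starts at $x$ and runs in the direction $-b$, which is interior to the cone. The chain for $D'$ starts at $y$ and steps off the unit circle. It then moves away from $x$ through the wedge between the circle and the cone, whose opening is at least $3\pi/8$. It goes around the unit disc and leaves in the direction $b$. Each chain needs $O(\log(1/s)+\log\log L)=O(\log(1/s))$ discs.

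On every disc, the drift times the radius is bounded. So the motion passes from each disc to the central part of the next with probability at least $c$. The last disc lies at distance of order $\log L$ inside a cone of fixed aperture about the drift direction, and that cone is contained in the set. From there the motion stays in the cone forever with probability at least $c$. This proves the claim.

Return to the original units. Since $R\le L$, there is a constant $c_1$, independent of $\delta$, with the following property. With probability at least $R^{-I(a)}L^{-c_1\delta}$, the path $X$ satisfies
$$\mathbb P\big(\text{the full traces of }X,Y\text{ are }(2\rho/\log L,\ s/40)\text{-separated}\mid X\big)\ge R^{-a}L^{-c_1\delta}.\tag{11}$$

*Step 3: back to the lattice.* We use the following strong approximation [17]. A planar walk with independent, identically distributed, centred, bounded steps of identity covariance can be coupled with Brownian motion so that their largest distance at times $1,\dots,m$ exceeds $C\log m+x$ with probability at most $Ce^{-cx}$. The constants depend only on the bound on the steps.

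Couple $AS$ with $Y$ in this way up to time $L^3$. For $u\ge L^3$, both processes stay within $u^{3/5}$ of $ub/L$, except with negligible probability, by Lemma 1(b) and the Gaussian tail bound. Thus, except with negligible probability,
$$|AS_u-Y_u|\le\log^2L+CL^{-1/5}|Y_u|\qquad\text{for all integers }u\ge0.\tag{12}$$
Couple $A\tilde S$ with $X$ in the same way, independently.

Consider a point of $\tilde S$ and a point of $S$ whose larger modulus is $r\ge\rho$. Since $\delta<\min(\nu,1/5)$, their errors in (12) are $o(sr)$. So if both couplings succeed and the separation in (11) holds, the two points are at distance at least $csr\ge L^{-\delta}r$.

It follows that, with probability at least $\frac12R^{-I(a)}L^{-c_1\delta}$, the two walks are $(\rho,L^{-\delta})$-separated with conditional probability at least $\frac12R^{-a}L^{-c_1\delta}$ given $(\tilde S,X)$. Since $S$ is independent of $(\tilde S,X)$, this conditional probability depends on $\tilde S$ alone. Lemma 4 follows with $c_0=c_1+1$. ∎
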